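# Cauchy Noise Removal by Nonconvex ADMM: Near-Global Optimality and Near-Minimax Accuracy under Strong Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract** Mei, Dong, Huang and Yin proved that ADMM, applied to the nonconvex total variation (TV) model for Cauchy noise, converges to a stationary point. We show that, for large images and strong regularization, this point is nearly a global minimizer and nearly the best possible restoration. Consider an image with $N$ pixels and total variation $O(\sqrt N)$, a fixed local averaging blur (possibly singular), a fixed noise scale, and a fidelity weight equal to a small constant times $(\log N)^{-3/4}$. With probability tending to one, the following holds for all initial points at root-mean-square distance $o(N)$ from the blurred image. The limiting objective value exceeds the global minimum by a factor $1+O(N^{-1/2}\log^{7/4}N)$. The truncated mean squared error is $O(N^{-1/2}\log^{3/4}N)$, which is minimax optimal up to $(\log N)^{1/4}$ when the blur has norm at most one. After an explicit number of iterations, the objective gap decreases as $1/k$ down to this level. The algorithm and its penalty condition are unchanged, and the subproblems are solved exactly. The order $N$ of the initial radius is sharp.

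**Keywords** Nonconvex ADMM · Cauchy noise · Total variation · Global optimality · Minimax rate

## 1 Introduction

Impulsive disturbances in radar and underwater imaging are often modeled by the Cauchy law, which has no mean. We observe

$$f=Ku^\circ+\eta ,$$

where $u^\circ\in\mathbb R^N$ is an $n\times n$ image, $N=n^2\ge4$, and $K$ is a blurring matrix. The $\eta_i$ are independent with density $\gamma/(\pi(\gamma^2+x^2))$. Up to an additive constant, the maximum a posteriori model with a TV prior is

$$\min_u\ E(u):=\mathrm{TV}(u)+G(Ku),\qquad G(v)=\frac\lambda2\sum_i\log\Big(1+\frac{(v_i-f_i)^2}{\gamma^2}\Big).\tag{1}$$

Here $\mathrm{TV}(u)=\sum_i|(\nabla u)_i|$ is the isotropic total variation, with forward differences that vanish across the image boundary.

Sciacchitano et al. [18] made this model convex by adding a quadratic term. Mei et al. [12] solved (1) directly by the alternating direction method of multipliers (ADMM). Their main result, Theorem 4.2, gives convergence to a stationary point when $K$ has full column rank and the penalty satisfies $\beta>\lambda/\gamma^2$. It does not bound the objective gap or the error of that point.

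The general theory of nonconvex ADMM also stops at local conclusions. Convergence to stationary points is studied in [7,14,21], with tight penalty bounds for general nonsmooth terms in [20]. Local convergence is studied in [22], and avoidance of saddle points by proximal methods and Bregman ADMM in [4,8]. A boosted DC method for Cauchy noise, again with convergence guarantees, is given in [9].

Error bounds for TV restoration are known for convex estimators. Hütter and Rigollet [5] obtained an error of order $\mathrm{TV}(u^\circ)\log N/N$ for Gaussian noise, and lower bounds appear in [17]. Madrid Padilla and Chatterjee [11] obtained order $\mathrm{TV}(u^\circ)\log^2N/N$, in a Huber loss, for constrained quantile denoising under heavy tails. For nonconvex robust regression, Loh [10] and Mei, Bai and Montanari [13] showed that stationary points in a bounded region are accurate. Their arguments concern random designs and do not cover (1), which has one unknown per observation. We take from these works the idea of testing stationarity against the true signal, and from [1] the idea of convergence up to statistical precision.

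In this paper we bound the quality of the ADMM iterates themselves. We assume that, for some $b\ge0$,

$$\|Kh-h\|_1\le b\,\mathrm{TV}(h)\qquad\text{for all }h.\tag{2}$$

For denoising, $b=0$. If each $(Kh)_i$ is a convex combination of the values in a $(2r+1)\times(2r+1)$ window centered at $i$, then $b=\sqrt2(2r+1)^2$ works. Such a matrix may be singular. Errors are measured by

$$\operatorname{err}(h)=\frac1N\sum_i\min\{h_i^2/\gamma^2,1\}.$$

If $u^\circ\in[0,255]^N$ and $\gamma\le255$, then $u$ clipped to $[0,255]$ has PSNR at least $-10\log_{10}\operatorname{err}(u-u^\circ)$.

Put

$$V=\mathrm{TV}(u^\circ),\qquad \varepsilon=\frac{V}{\lambda N}+\frac{\log N}{N},$$

and suppose that, for a small absolute constant $c$,

$$0<\lambda\le\frac{c\,\gamma}{(1+b)(\log N)^{3/4}},\qquad V\le\lambda N.\tag{3}$$

Our main result, Theorem 4.1, holds with high probability for all initial points within root-mean-square distance $o(\gamma N)$ of $Ku^\circ$. It states that ADMM reaches error $O(\varepsilon)$ and normalized objective gap $O(\varepsilon\log N)$, and it gives a $1/k$ rate. To our knowledge, this is the first guarantee of near-global optimality for ADMM on (1).

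The main obstacle is that distant spurious stationary points do exist, as Reeds [16] showed for the Cauchy location problem. We therefore need an inequality valid up to the scale at which they appear, and a proof that the iterates never reach that scale.

Section 2 establishes uniform estimates for Cauchy noise. Section 3 applies them to the stationary points of (1), and Section 4 to the algorithm. Section 5 examines the sharpness of the result, and Section 6 concludes.

## 2 Statistical Properties of Cauchy Noise on the Grid

Divide $u,f,\lambda$ by $\gamma$ and multiply $\beta$ by $\gamma$. This reduces every statement to $\gamma=1$, which we assume outside Theorem 4.1 and Remark 1. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Sums over Level Sets

For a set $S$ of pixels, let $\operatorname{Per}(S)$ count the neighboring pairs with exactly one member in $S$. Then

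$$\mathrm{TV}(e)\le\sum_{i\sim j}|e_i-e_j|=\int_{\mathbb R}\operatorname{Per}(\{e>t\})\,dt\le\sqrt2\,\mathrm{TV}(e).\tag{4}$$

Regard pixels as unit squares. If $|S|\le N/2$ and $P=\operatorname{Per}(S)$, then $|S|\le2P^2$, and $S$ meets the image boundary in length at most $8P$. Both claims are clear when $P\ge n/2$. Otherwise, at most $P$ rows and columns meet both $S$ and its complement. The remaining rows and columns cross one another and cover more than half of the image, so they avoid $S$. Both claims follow.

Write $\operatorname{med}e$ for the $\lceil N/2\rceil$-th smallest entry of $e$. Applying the first claim to level sets in (4) gives

$$\#\{i:|e_i-\operatorname{med}e|\ge t\}\le 8\,\mathrm{TV}(e)^2/t^2\qquad(t>0).\tag{5}$$

We also have $|e_i-\operatorname{med}e|\le\sqrt2\,\mathrm{TV}(e)$ and $|\operatorname{med}e|\le\sqrt{2/N}\,\|e\|$.

The next lemma is a version of the discrepancy bound of Leighton and Shor [6]. Its proof follows Talagrand [19, Chap. 4] and uses his ellipsoid theorem [19, Sect. 4.1] in the following form. *A Hilbert space ellipsoid with semi-axes $a_i\le l/i$ has successively finer partitions $\mathcal A_k$, with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$, such that $\sum_k(2^k\Delta_k(x))^2\le Cl^2$ for every point $x$. Here $\Delta_k(x)$ is the diameter of the cell of $\mathcal A_k$ containing $x$.*

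**Lemma 2.1** *Let $X_i$ be independent and centered, with $|X_i|\le1$ and average $\bar X$. With probability at least $1-N^{-10}$,*

$$\Big|\sum_{i\in S}(X_i-\bar X)\Big|\le C(\log N)^{3/4}\operatorname{Per}(S)\qquad\text{for all }S.$$

*Proof* Consider the simple closed lattice curves $\Gamma$ in $[0,n]^2$ of length $l$ that start at a fixed vertex. There are at most $4^l$ of them. Parametrize them on $[0,1]$ at constant speed. Let $I(\Gamma)$ be the set of enclosed pixels and $X(\Gamma)=\sum_{i\in I(\Gamma)}X_i$.

The linear homotopy from $\Gamma$ to $\Gamma'$ covers $I(\Gamma)\triangle I(\Gamma')$, because the winding numbers differ there. Its Jacobian is at most $l|\Gamma(t)-\Gamma'(t)|$. Hence

$$|I(\Gamma)\triangle I(\Gamma')|\le l\|\Gamma-\Gamma'\|_{L^2}.$$

By the sine expansion, the functions $\Gamma-\Gamma(0)$ lie in an ellipsoid with semi-axes $l/(\pi j)$, each occurring twice. Apply the ellipsoid theorem, and let $m$ be the least integer with $2^m\ge2l$. For $k<m$, fix one curve in each cell of $\mathcal A_k$ that contains a curve, and let $\pi_k\Gamma$ be the one in the cell of $\Gamma$. Put $\pi_m\Gamma=\Gamma$.

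There are at most $2^{2^{k+2}}$ pairs $(\pi_k\Gamma,\pi_{k+1}\Gamma)$, and $|I(\pi_0\Gamma)|\le l^2$. Hoeffding's inequality and a union bound show that, with probability at least $1-Ce^{-x}$, all these curves satisfy

$$|X(\Gamma)|\le Cl\sqrt x+C\sum_{k<m}(2^{k/2}+\sqrt x)\,(l\Delta_k)^{1/2}\le Cl\,(m^{3/4}+\sqrt x).$$

The last step uses Hölder's inequality and $\Delta_k\le Cl2^{-k}$. Take $x=C\log N$ and a union bound over the starting vertices and the lengths $l\le4N$. We may also require $|\bar X|\le C\sqrt{\log N}/n$.

Passing to the complement if necessary, assume $|S|\le N/2$. The oriented boundary of $S$ splits into simple closed curves of total length at most $9\operatorname{Per}(S)$. The indicator of $S$ is a signed sum of the indicators of their interiors. Since also $|S|\le n\operatorname{Per}(S)$, the claim follows. □

For a function $\varphi(t,\eta)$, write $\hat\varphi(t)=N^{-1}\sum_j\varphi(t,\eta_j)$.

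**Lemma 2.2** *Let $\varphi$ be measurable and $L$-Lipschitz in $t$. With probability at least $1-C/N$, every $e$ with $\|e\|_\infty\le N^4$ satisfies*

$$\Big|\sum_i\varphi(e_i,\eta_i)-\sum_i\hat\varphi(e_i)\Big|\le CL\big((\log N)^{3/4}\,\mathrm{TV}(e)+\log N\big).$$

*Proof* Round $e$ to the levels $t_j=j/N$. This changes each sum by at most $L$, and the integral in (4) by at most $2$. Let $X_i^j$ be the variable $N(\varphi(t_{j+1},\eta_i)-\varphi(t_j,\eta_i))/(2L)$ minus its expectation. The difference of the two sums vanishes for constant $e$. For the rounded $e$, it therefore telescopes to

$$\frac{2L}N\sum_j\ \sum_{i:\,e_i>t_j}(X^j_i-\bar X^j).$$

Apply Lemma 2.1 at each of the $2N^5$ levels, and use (4). □

### 2.2 Uniform Estimates for the Cauchy Loss

Let $\psi(r)=r/(1+r^2)$, so that $|\psi|\le\frac12$ and $-\frac18\le\psi'\le1$. Since $\psi(r)=\operatorname{Re}(r+\mathrm i)^{-1}$, a residue computation gives

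$$\mathbb E\,\psi(t-\eta_1)=t/(4+t^2).\tag{6}$$

Define

$$q(t,\eta)=t\,\psi(t-\eta),\qquad g(t,\eta)=\frac12\log\frac{1+(t-\eta)^2}{1+\eta^2}.$$

The function $g$ is $\frac12$-Lipschitz in $t$, and $|g(t,\eta)|\le\frac12\log(2+2t^2)$. The function $q$ has positive mean for $t\ne0$, but its slope near $t=\eta$ is of order $|\eta|$. To apply Lemma 2.2, we replace it by the minorant

$$\zeta(t,\eta)=\inf_{s\in\mathbb R}\big\{\min(q(s,\eta),L)+L|t-s|\big\},\qquad L=2^{15}.$$

We also fix $\theta=2^{-7}$.

**Lemma 2.3** *The function $\zeta$ is $L$-Lipschitz in $t$, and $-|\eta|/2\le\zeta\le q$. If $|t|\le L-1$, then $\zeta=q$. If $|t|\ge L-1$, then*

$$\zeta(t,\eta)\ge\frac14-\frac3\theta\mathbf 1_{\{|\eta|>|t|/2\}}-|t|\,\mathbf 1_{\{|\eta-t|<2\theta|t|\}}.\tag{7}$$

*Proof* The first assertions follow from the definition and from $q(s,\eta)\ge\eta\psi(s-\eta)$. The equality $\zeta=q$ follows from $|q(s,\eta)-q(t,\eta)|\le(|t|+\frac12)|s-t|$ and $q(t,\eta)\le|t|/2$.

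For (7), assume $t>0$ by symmetry. If $|s-t|\ge\theta t$, the expression in the infimum is at least $-t/2+(L-\frac12)\theta t\ge\frac14$. If $|s-t|<\theta t$, there are three cases.

- If $|\eta|\le t/2$, then $1\le s-\eta\le(\frac32+\theta)t$, so $q(s,\eta)\ge(1-\theta)/(3+2\theta)\ge\frac14$.
- If $|\eta|>t/2$ and $|\eta-t|\ge2\theta t$, then $|q(s,\eta)|\le s/|s-\eta|\le2/\theta$.
- If $|\eta-t|<2\theta t$, then $|\eta|>t/2$ and $q(s,\eta)\ge-s/2\ge-t$. □

**Proposition 2.4** *There is an absolute constant $C_0$ with the following property. For $N^{4/5}\le\rho\le N$, there is an event $\mathcal E_\rho$, depending only on $\eta$ and of probability at least $1-C\rho/N$, on which*

$$\|\eta\|_1\le N^{13/10},\qquad N\le\sum_i\log(1+\eta_i^2)\le2N,\tag{8}$$

*and the following statements hold for all $e\in\mathbb R^N$.*

1. *If $|\operatorname{med}e|\le\rho$, then*

$$\sum_i\zeta(e_i,\eta_i)\ge\frac N{10}\operatorname{err}(e)-C_0(\log N)^{3/4}\,\mathrm{TV}(e)-C_0\log N,\tag{9}$$

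$$\Big|\sum_ig(e_i,\eta_i)\Big|\le C_0\log N\,\big(N\operatorname{err}(e)+\mathrm{TV}(e)+1\big).\tag{10}$$

2. *If $|\operatorname{med}e|>\rho$ and $\mathrm{TV}(e)\le2N\log N$, then*

$$\frac12\sum_i\log\big(1+(e_i-\eta_i)^2\big)\ge N(\log\rho-C_0).\tag{11}$$

*Proof* We first construct the event. Truncation at $N^2$ and Markov's inequality give the first bound in (8), except with probability $CN^{-3/10}\log N$. The second follows from Chebyshev's inequality, since $\log(1+\eta_1^2)$ has mean $2\log2$ and finite variance.

Except with probability $C/N$, the conclusion of Lemma 2.2 holds for $\zeta$ and $g$, and

$$\sup_{|t|\le L}\Big|\frac1N\sum_j\psi(t-\eta_j)-\frac t{4+t^2}\Big|\le C\sqrt{\frac{\log N}N},\qquad \#\Big\{j:|\eta_j|>\frac{L-1}2\Big\}\le\frac{4N}L.\tag{12}$$

The first bound in (12) uses (6) and Hoeffding's inequality on a net of mesh $1/N$. The second uses Chebyshev's inequality.

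Next let $t_0=(1+\theta)^j\le2\rho$ with $j\ge0$. The interval $[(1-2\theta)t_0,(1+4\theta)t_0]$ has Cauchy measure at most $2\theta/t_0$. By Chebyshev's inequality, it contains at most $4\theta N/t_0$ noise values, except with probability $t_0/(2\theta N)$. The same holds for its reflection. These probabilities form a geometric series with sum at most $C\rho/N$. Let $\mathcal E_\rho$ be the event that all the preceding bounds hold.

On $\mathcal E_\rho$ we claim that

$$\hat\zeta(t)\ge\tfrac1{10}\min(t^2,1)-C\log N/N\qquad(|t|\le2\rho).\tag{13}$$

For $|t|\le L-1$, Lemma 2.3, (12) and Young's inequality give $\hat\zeta(t)\ge t^2/(8+2t^2)-C\log N/N$. For larger $|t|$, choose $t_0\le|t|\le(1+\theta)t_0$. Then (7) gives

$$\hat\zeta(t)\ge\frac14-\frac{12}{\theta L}-8\theta\ge\frac18 .$$

This proves (13).

Now let $|\operatorname{med}e|\le\rho$. If $\|e\|_\infty>N^4$, then $\mathrm{TV}(e)\ge\|e\|_\infty/2$. In that case (9) and (10) follow directly from $\zeta\ge-|\eta|/2$, (8) and $|g|\le\frac12\log(2+2t^2)$. So assume $\|e\|_\infty\le N^4$.

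Let $k$ be the number of pixels with $|e_i|>2\rho$. By (5), $k\le n\sqrt k\le3n\,\mathrm{TV}(e)/\rho$. At these pixels,

$$\hat\zeta(e_i)\ge-\tfrac12N^{3/10}\ge\tfrac1{10}-\rho/n .$$

Together with (13), this gives

$$\sum_i\hat\zeta(e_i)\ge\frac N{10}\operatorname{err}(e)-3\,\mathrm{TV}(e)-C\log N.$$

Lemma 2.2 now yields (9).

Integrating the first bound in (12) gives $|\hat g(t)|\le t^2+C\log N/N$ for $|t|\le1$. For $1\le|t|\le N^4$ we have $|\hat g(t)|\le C\log N$. Lemma 2.2 now yields (10).

In case 2, (5) shows that at most $CN^{2/5}\log^2N\le Cn$ pixels have $|e_i|\le\rho/2$. By (8), at most $4n$ pixels have $|\eta_i|>\rho/4$. Every other pixel contributes at least $\log(\rho/4)$, which proves (11). □

## 3 Stationary Points of the Nonconvex Variational Model

If $K\mathbf1\ne0$, then $\mathrm{TV}(u)+\|Ku\|$ is a norm. Hence $E$ is coercive and has a minimizer. A point $u$ is *stationary* if $-K^\top\nabla G(Ku)\in\partial\mathrm{TV}(u)$.

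### 3.1 Estimates for the Objective

Assumption (2) implies $K\mathbf1=\mathbf1$. Since $\mathrm{TV}(h)\le4\|h\|_1$, it also implies $\mathrm{TV}(Kh)\le(1+4b)\mathrm{TV}(h)$. Fix $c$ in (3) so small that

$$\lambda(1+4b)\le1,\qquad C_0\lambda(1+4b)(\log N)^{3/4}\le\tfrac12.$$

For an image $u$, put

$$z^\circ=Ku^\circ,\qquad e=Ku-z^\circ,\qquad \mathcal D(u)=\lambda N\operatorname{err}(e)+\mathrm{TV}(u).$$

We call $u$ *centered* if $|\operatorname{med}e|\le\rho$. Note that $\lambda N\varepsilon=V+\lambda\log N$ and $\varepsilon\le2$.

**Lemma 3.1** *Assume (2), (3) and $\mathcal E_\rho$. Every $u$ with $E(u)<\lambda N(\log\rho-C_0)$ is centered. Every centered $u$ satisfies*

$$\lambda\sum_i\zeta(e_i,\eta_i)+\mathrm{TV}(u)-V\ge\tfrac1{10}\mathcal D(u)-C\lambda N\varepsilon,\tag{14}$$

$$|E(u)-G(z^\circ)|\le C\log N\,\big(\mathcal D(u)+\lambda N\varepsilon\big),\tag{15}$$

$$\lambda N\operatorname{err}(u-u^\circ)\le C\big(\mathcal D(u)+V\big).\tag{16}$$

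*Proof* We have $\mathrm{TV}(e)\le(1+4b)(\mathrm{TV}(u)+V)$. Under the stated bound on $E(u)$, this is at most $2N\log N$, so (11) forces $u$ to be centered.

Inequality (14) follows from (9) and the choice of $c$. Inequality (15) follows from (10), because $G(Ku)-G(z^\circ)=\lambda\sum_ig(e_i,\eta_i)$. For (16), put $h=u-u^\circ$ and sum

$$\min(h_i^2,1)\le2\min(e_i^2,1)+2|h_i-e_i|,$$

using (2) and $\lambda b\le1$. □

### 3.2 Centered Stationary Points Are Nearly Optimal

**Theorem 3.2** *Assume (2), (3) and $\mathcal E_\rho$, and let $N$ exceed an absolute constant. Then*

$$|\min E-G(z^\circ)|\le C\lambda N\varepsilon\log N,\tag{17}$$

*and every centered stationary point $u$ satisfies*

$$\operatorname{err}(u-u^\circ)\le C\varepsilon,\qquad E(u)-\min E\le C\lambda N\varepsilon\log N.$$

*Proof* Testing stationarity against $u^\circ$ gives $\lambda\sum_iq(e_i,\eta_i)+\mathrm{TV}(u)\le V$. Since $\zeta\le q$, (14) yields $\mathcal D(u)\le C\lambda N\varepsilon$. Now (16) gives the error bound, and (15) gives

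$$|E(u)-G(z^\circ)|\le C\lambda N\varepsilon\log N.$$

By (8), $\min E\le E(u^\circ)\le2\lambda N$. For large $N$, Lemma 3.1 shows that a global minimizer is centered. It is also stationary, so the last display applies to it. This proves (17) and the bound on the gap. □

## 4 The ADMM Algorithm

### 4.1 The Iteration and the Main Theorem

**Algorithm 1** ([12]) Given $v^0,w^0$ and $\beta>0$, compute for $k\ge0$

$$\begin{aligned}
u^{k+1}&\in\arg\min_u\ \mathrm{TV}(u)+\tfrac\beta2\|Ku-v^k+w^k/\beta\|^2,\\
v^{k+1}&=\arg\min_v\ G(v)+\tfrac\beta2\|Ku^{k+1}-v+w^k/\beta\|^2,\\
w^{k+1}&=w^k+\beta(Ku^{k+1}-v^{k+1}).
\end{aligned}$$

We measure the initial point by

$$R=1+\frac{\|v^0-Ku^\circ\|+\|w^0\|/\beta}{\gamma\sqrt N},\qquad \tau=\Big\lceil\frac{\beta\gamma^2R^2}{\lambda}\Big\rceil .$$

**Theorem 4.1** *Let $\beta\ge\lambda/\gamma^2$.*

1. *Let $K\mathbf1\ne0$. For all data and all initial points, $(Ku^k,v^k,w^k)$ converges, $(u^k)$ is bounded, and every cluster point $u^*$ of $(u^k)$ is stationary. If $K$ has full column rank, then $u^k$ converges.*

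2. *There are absolute constants $c,C>0$ with the following property. Let $N^{-1/5}\le\delta\le1$. With probability at least $1-C\delta$, simultaneously for all $u^\circ,K,\lambda$ satisfying (2) and (3), all $\beta\ge\lambda/\gamma^2$, and all initial points with $R\le\delta N$, every cluster point satisfies*

$$\frac{E(u^*)-\min E}{\lambda N}\le C\varepsilon\log N,\qquad \operatorname{err}(u^*-u^\circ)\le C\varepsilon.\tag{18}$$

*Moreover, $\min E\ge\lambda N(\frac12-C\varepsilon\log N)$, and for all $k>2\tau$,*

$$\frac{E(u^k)-\min E}{\lambda N}\le C\Big(\varepsilon+\frac\tau k\Big)\log N,\qquad \frac1k\sum_{j=1}^k\operatorname{err}(u^j-u^\circ)\le C\Big(\varepsilon+\frac\tau k\Big).\tag{19}$$

Part 1 contains [12, Theorem 4.2] and follows by established methods [2,20]. The improvement is Part 2.

### 4.2 Proof of the Main Theorem

Let $H(z)=\min\{\mathrm{TV}(u):Ku=z\}$, with value $+\infty$ outside the range of $K$. This function is closed and convex. Let $P$ be the proximal map of $H/\beta$. Then $z^k:=Ku^k$ satisfies $z^{k+1}=P(v^k-w^k/\beta)$, and $\mathrm{TV}(u^{k+1})=H(z^{k+1})$.

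The Hessian of $G$ is diagonal, with entries in $[-\lambda/8,\lambda]$. Hence the $v$-subproblem is strongly convex, and for $k\ge1$ we have $w^k=\nabla G(v^k)$ and $\|w^k\|\le\lambda\sqrt N/2$. For $k\ge1$, put

$$s^k=v^k+w^k/\beta=z^k+w^{k-1}/\beta,\qquad d^k=z^{k+1}-v^k=s^{k+1}-s^k.$$

The $u$-subproblem gives

$$-K^\top(w^k+\beta d^k)\in\partial\mathrm{TV}(u^{k+1}).\tag{20}$$

We use the Douglas–Rachford envelope of [20], with an added residual term:

$$\Psi_k=H(z^{k+1})+G(v^k)+\langle w^k,d^k\rangle+\tfrac\beta2\|d^k\|^2,\qquad\Theta_k=\Psi_k+\tfrac\beta6\|d^k\|^2.$$

The descent argument in [12, Lemma 4.2] uses a gradient inequality that requires convexity of $G$, so we prove the descent property directly.

**Lemma 4.2** *For $k\ge1$,*

$$E(u^{k+1})\le\Theta_k\le E(u^{k+1})+\beta\|d^k\|^2,\qquad\Theta_k-\Theta_{k+1}\ge\tfrac\beta{24}\|d^k\|^2.$$

*Proof* The first two inequalities follow from the Hessian bounds and $\lambda\le\beta$.

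Put $x=v^{k+1}-v^k$ and $y=w^{k+1}-w^k$. Then $y_i=\beta\sigma_ix_i$ with $\sigma_i\in[-\frac18,1]$, and $d^k=x+y/\beta$. Therefore

$$\|y\|/\beta\le\tfrac12\|d^k\|,\qquad\|x\|\le\tfrac87\|d^k\|.\tag{21}$$

The minimization defining $z^{k+2}$ is $\beta$-strongly convex. Comparing its value with the value at $z^{k+1}$ gives

$$\Psi_k-\Psi_{k+1}\ge\tfrac\beta2\|z^{k+2}-z^{k+1}\|^2+\Big[G(v^k)-G(v^{k+1})+\langle w^{k+1},x\rangle+\tfrac\beta2\|x\|^2-\tfrac1\beta\|y\|^2\Big].$$

The function $G+\frac\beta{16}\|\cdot\|^2$ is convex with a $\frac{9\beta}8$-Lipschitz gradient. By the standard inequality for such functions [15, Theorem 2.1.5], the bracket is at least

$$\tfrac{7\beta}{16}\|x\|^2+\tfrac4{9\beta}\big\|y+\tfrac\beta8x\big\|^2-\tfrac1\beta\|y\|^2=\tfrac\beta9\sum_i(1-\sigma_i)(4+5\sigma_i)x_i^2\ge0.$$

Since $d^{k+1}=z^{k+2}-z^{k+1}+y/\beta$, (21) gives $\|d^{k+1}\|^2\le2\|z^{k+2}-z^{k+1}\|^2+\frac12\|d^k\|^2$. Thus

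$$\Psi_k-\Psi_{k+1}\ge\tfrac\beta4\|d^{k+1}\|^2-\tfrac\beta8\|d^k\|^2,$$

and the last claim follows. □

In the next two lemmas we assume (2), (3) and $\mathcal E_\rho$. Put $r_k=\|s^k-z^\circ\|$.

**Lemma 4.3** *If $k\ge1$ and $u^{k+1}$ is centered, then*

$$\tfrac1{20}\mathcal D(u^{k+1})+\tfrac\beta2\big(r_{k+1}^2-r_k^2+\|d^k\|^2\big)\le C\lambda N\varepsilon+\langle w^k,d^k\rangle+C\lambda\min\{\|d^k\|^2,\sqrt N\|d^k\|\}.\tag{22}$$

*Proof* Write $d=d^k$ and $e=z^{k+1}-z^\circ=s^{k+1}-z^\circ-w^k/\beta$. Testing (20) against $u^\circ$ gives

$$\langle w^k,e\rangle+\mathrm{TV}(u^{k+1})-V+\tfrac\beta2\big(r_{k+1}^2-r_k^2+\|d\|^2\big)\le\langle w^k,d\rangle .$$

Here $w^k_i=\lambda\psi(e_i-d_i-\eta_i)$. We claim that

$$e_i\psi(e_i-d_i-\eta_i)\ge\zeta(e_i,\eta_i)-\tfrac1{20}\min(e_i^2,1)-C\min(d_i^2,|d_i|).\tag{23}$$

The left side equals $q(e_i-d_i,\eta_i)+d_i\psi(e_i-d_i-\eta_i)$. By Lemma 2.3, it is at least $\zeta(e_i,\eta_i)-(L+1)|d_i|$. This proves the bound with $|d_i|$.

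For the bound with $d_i^2$, use $(L+1)|d_i|\le\frac1{20}+Cd_i^2$ when $|e_i|\ge1$. When $|e_i|<1$, the left side of (23) is at least

$$q(e_i,\eta_i)-|e_id_i|\ge\zeta(e_i,\eta_i)-\tfrac1{20}e_i^2-5d_i^2 .$$

Summing (23) and applying (14) proves (22). □

**Lemma 4.4** *There is an absolute constant $M\ge1$ such that, if $MR\le\rho$, then*

$$r_\tau^2\le CNR^2,\qquad\Theta_\tau\le\lambda N(\log R+C).$$

*Moreover, all $u^k$ with $k\ge2$ and all their cluster points are centered.*

*Proof* We have $\frac\beta2\|P(z^\circ)-z^\circ\|^2\le H(z^\circ)\le V\le\beta N$. As $P$ is nonexpansive,

$$\|P(y)-z^\circ\|\le\|y-z^\circ\|+\sqrt{2N}\qquad\text{for all }y.$$

It follows that $r_1\le2R\sqrt N$ and $\|z^{k+1}-z^\circ\|\le r_k+3\sqrt N$ for $k\ge1$. Thus $u^{k+1}$ is centered whenever $\sqrt2(r_k/\sqrt N+3)\le\rho$. In that case, (22) and Young's inequality give

$$\tfrac1{20}\mathcal D(u^{k+1})+\tfrac\beta4\|d^k\|^2+\tfrac\beta2(r_{k+1}^2-r_k^2)\le C_1\lambda N\tag{24}$$

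with an absolute constant $C_1$.

Since $\tau\le2\beta R^2/\lambda$, induction shows that, for $M$ large enough and all $1\le k\le\tau$,

$$r_k^2\le4NR^2+2C_1\lambda N(k-1)/\beta\le(4+4C_1)NR^2,$$

and that $u^{k+1}$ is centered.

Sum (24) over $1\le k\le\tau$, and use $\frac\beta2r_1^2\le2\lambda N\tau$. Some $j\le\tau$ then satisfies $\mathrm{TV}(u^{j+1})+\beta\|d^j\|^2\le C\lambda N$. By (8), the bound on $g$, and Jensen's inequality,

$$G(z^{j+1})\le G(z^\circ)+\frac{\lambda N}2\log\Big(2+\frac2N\|z^{j+1}-z^\circ\|^2\Big)\le\lambda N(\log R+C).$$

Lemma 4.2 now gives $E(u^{k+1})\le\Theta_\tau\le\Theta_j\le\lambda N(\log R+C)$ for all $k\ge\tau$. After enlarging $M$, this bound is smaller than $\lambda N(\log\rho-C_0)$. By Lemma 3.1, the later iterates and their cluster points are centered. □

*Proof of Theorem 4.1* For Part 1, Lemma 4.2 and coercivity show that $(u^k)$ is bounded, and hence so is $(s^k)$. Let $v(s)$ be the proximal map of $G/\beta$. It is smooth and Lipschitz. We have $s^{k+1}=T(s^k)$ for the Lipschitz map

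$$T(s)=s-v(s)+P(2v(s)-s).$$

Also $\Psi_k=\Psi(s^k)$, where, with $v=v(s)$,

$$\Psi(s)=G(v)-\tfrac\beta2\|s-v\|^2+\min_z\big\{H(z)+\tfrac\beta2\|z-2v+s\|^2\big\}.$$

With $A=\nabla^2G(v)/\beta$, differentiation gives $\nabla\Psi(s)=\beta(I-A)(I+A)^{-1}(s-T(s))$.

Hence $\Theta(s)=\Psi(s)+\frac\beta6\|T(s)-s\|^2$ is locally Lipschitz, and its subgradients have norm at most $C\beta\|T(s)-s\|$. At $s^{k+1}$, this is at most $C\beta\|s^{k+1}-s^k\|$. The function $\Theta$ is definable in the real exponential field, so it has the Kurdyka–Łojasiewicz property [3].

By [2, Theorem 2.9], a bounded sequence converges if it satisfies sufficient decrease and such a subgradient bound for a continuous function with this property. Thus $s^k$ converges. Consequently $v^k$, $w^k$ and $z^k$ converge, and $d^k\to0$. Passing to the limit in (20) proves Part 1.

For Part 2, we may assume that $N$ is large and that $M\delta\le1$, since otherwise the assertion is void for large $C$. Take $\rho=M\delta N$ and work on $\mathcal E_\rho$. Lemma 4.4 and Theorem 3.2 give (18). The lower bound on $\min E$ follows from (17) and (8).

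It remains to prove (19). Since $\tau\ge R^2$, Lemmas 4.2 and 4.4 give

$$\beta r_\tau^2+\Theta_\tau+\beta\sum_{k\ge\tau}\|d^k\|^2\le C\lambda N\tau.\tag{25}$$

The inner products in (22) telescope up to a summable error. Indeed, with $x,y$ as in (21),

$$\langle w^k,d^k\rangle=\langle w^k,x\rangle+\tfrac1\beta\langle w^k,y\rangle\le G(v^{k+1})-G(v^k)+\tfrac\lambda{16}\|x\|^2+\frac{\|w^{k+1}\|^2-\|w^k\|^2}{2\beta}.$$

Furthermore, $\|w^k\|^2/(2\beta)\le\lambda N/8$ and $0\le G(v^k)\le\Theta_k+\lambda N/8$. Thus $\sum_{k=\tau}^m\langle w^k,d^k\rangle\le C\lambda N\tau$ for all $m\ge\tau$. Summing (22) and using (25), we obtain

$$\sum_{k=\tau}^m\big(\mathcal D(u^{k+1})+\beta\|d^k\|^2\big)\le C\lambda N(m\varepsilon+\tau).\tag{26}$$

Together with (16), and $\operatorname{err}\le1$ for the first $\tau$ iterates, this proves the second bound in (19).

If $m\ge2\tau$, the sum in (26) has at least $m/2$ terms. One of them, with index $j$, is at most $C\lambda N(\varepsilon+\tau/m)$. Lemma 4.2 and (15) give

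$$E(u^{m+1})\le\Theta_j\le E(u^{j+1})+\beta\|d^j\|^2\le G(z^\circ)+C\lambda N(\varepsilon+\tau/m)\log N.$$

Combining this with (17) proves the first bound in (19). □

**Remark 1** Fix $b$ and $\gamma$, let $V=O(\sqrt N)$, and take equality in the first condition of (3). Then $\varepsilon=O(N^{-1/2}\log^{3/4}N)$, so

$$E(u^*)/\min E=1+O(N^{-1/2}\log^{7/4}N).$$

If $w^0=0$ and both $v^0$ and $Ku^\circ$ have entries in $[0,255]$, then $R\le1+255/\gamma$. With $\beta=\lambda/\gamma^2$, this accuracy is then reached in $O(\sqrt N)$ iterations. The unclipped start $v^0=f$, $w^0=0$ is also covered when $\delta\ge2N^{-1/5}$, because (8) gives $R\le1+N^{4/5}$.

## 5 Examples and Lower Bounds

### 5.1 Dependence on the Initial Point

The first example, based on the phenomenon found by Reeds [16], shows that the radius $o(N)$ cannot be enlarged to a large constant times $N$.

**Proposition 5.1** *Let $u^\circ=0$, assume (2) and (3), and let $\beta\ge\lambda$. With probability bounded away from zero as $N\to\infty$, there is an initial point with $R\le22N$ for which all $u^k$, $k\ge1$, equal a point $u$ with*

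$$\operatorname{err}(u-u^\circ)=1,\qquad E(u)\ge\tfrac12\log N\cdot\min E .$$

*Proof* Consider the event that one value $\eta_j$ lies in $[10N,20N]$ and all others lie in $[-N,N]$. Its probability tends to $e^{-2/\pi}/(20\pi)$.

For $t\in[\eta_j-1,\eta_j]$, we have $0<\sum_{i\ne j}\psi(t-\eta_i)\le\frac18$. Since $\psi(-1)=-\frac12$ and $\psi(0)=0$, some $t$ in this interval satisfies $\sum_i\psi(t-\eta_i)=0$. The vector $w=\nabla G(t\mathbf1)$ then has zero sum and $\|w\|_1\le\lambda/4$. Hence

$$|\langle w,Kh\rangle|\le\tfrac\lambda4\sqrt2\,\mathrm{TV}(Kh)\le\mathrm{TV}(h)\qquad\text{for all }h.$$

So $u=t\mathbf1$ is stationary, and Algorithm 1 started at $(t\mathbf1,w)$ stays there. Finally, $E(u)\ge\lambda(N-1)\log N$, whereas $\min E\le E(0)\le\lambda N$ with probability tending to one. □

### 5.2 Dependence on the Fidelity Weight

A polynomial error rate requires a logarithmically small $\lambda$.

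**Proposition 5.2** *Let $K=I$ and $\lambda\sqrt{\log N}\to\infty$. With probability tending to one, every stationary point satisfies $\operatorname{err}(u-u^\circ)\ge N^{-o(1)}$.*

*Proof* Take $\lfloor n/p\rfloor^2$ disjoint square blocks of side $p=\lfloor32/\lambda\rfloor+1$, so that $p^2=o(\log N)$. Call a block $B$ bright if $\eta_i\in[1,2]$ throughout $B$. This has probability at least $10^{-p^2}$. By Chebyshev's inequality, there are $N^{1-o(1)}$ bright blocks with probability tending to one.

With $e=u-u^\circ$, stationarity implies

$$\lambda\Big|\sum_{i\in B}\psi(e_i-\eta_i)\Big|\le\mathrm{TV}(\mathbf1_B)\le4p.$$

In a bright block, $|e_i|\le\frac12$ implies $\psi(e_i-\eta_i)\le-\frac13$. If this held at three quarters of its pixels, the left side would be at least $\lambda p^2/8>4p$. So every bright block contains a pixel with $|e_i|>\frac12$. □

### 5.3 Comparison with Arbitrary Estimators

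The following standard argument is the Cauchy counterpart of the Gaussian lower bound in [17].

**Proposition 5.3** *Let $\|K\|_2\le1$ and $N^{1/4}\le V_0\le N^{3/4}$, with $N$ large. For every estimator $\hat u$, there is an image $u^\circ\in\{0,1\}^N$ with $\mathrm{TV}(u^\circ)\le V_0$ such that*

$$\operatorname{err}(\hat u-u^\circ)\ge V_0\sqrt{\log N}/(CN)$$

*with probability at least $1/3$.*

*Proof* Take disjoint square blocks of side $p=\lfloor\sqrt{\log N}/4\rfloor$. Form $k=\lfloor V_0/(4p)\rfloor$ groups, each with at least $N^{1/5}$ blocks. Choose one block uniformly and independently in each group, and let $u^\circ$ be the indicator of their union.

By integrating (6), a shift of the Cauchy law by $h$ has Kullback–Leibler divergence $\log(1+h^2/4)\le h^2/4$. Changing the choice in one group therefore costs at most $p^2/2\le(\log N)/32$. By Fano's inequality, conditionally on the other groups, any decoder misidentifies that choice with probability at least $\frac12$. Hence at least $k/4$ groups are misidentified with probability at least $\frac13$.

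In each group, decode $\hat u$ by the nearest block indicator in the metric $(\sum_i\min((x_i-y_i)^2,1))^{1/2}$. Distinct candidates are at distance $\sqrt2p$. Each mistake thus contributes at least $p^2/2$ to $N\operatorname{err}(\hat u-u^\circ)$. Since $kp^2\ge V_0\sqrt{\log N}/C$, the claim follows for some image in the family. □

For fixed $b$ and the largest $\lambda$ allowed by (3), the error bound (18) exceeds this lower bound by a factor $O((\log N)^{1/4})$.

## 6 Conclusion

Under the blur condition (2) and the regularization condition (3), we have strengthened the convergence theorem of [12] from stationarity to near-global optimality, with an error bound and an explicit $1/k$ rate. The result holds with high probability, uniformly over initial points in a ball whose radius has the best possible order.

The limit is not claimed to be an exact global minimizer, and the subproblems are assumed to be solved exactly. The constants are absolute but far from optimized, so the theorem does not certify the hand-tuned parameters used for the $256\times256$ experiments in [12]. A factor $(\log N)^{1/4}$ also remains between our upper and lower bounds, both for the error and for the admissible weight $\lambda$.
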